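# Predicting Unseen Species under Size-Biased and Gamma Orderings: from $n\log n$ to $n^2$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ samples, the number of new species in $m\ge n$ further samples can be predicted with error $o(m)$, uniformly over all populations, only when $m=o(n\log n)$. We show that this limit changes polynomially when the observed species can be ranked against one another. We consider the gamma orderings, which rank species by their probabilities divided by independent gamma variables of shape $\rho\in(0,\infty]$. They include the size-biased order of allele ages ($\rho=1$), the order of abundance ($\rho=\infty$), and arbitrarily weak orderings. The species' probabilities are unrestricted, and only the relative order of the observed species is used. For every known $\rho$, consistent prediction is possible if and only if $m=o(n^2)$. For $\rho>1/2$ the minimax normalized risk is of exact order $\min\{1,m/n^2\}$, and it is attained by an explicit estimator based on the positions of singletons and doubletons. If $\rho$ is only known to lie in $[\rho_0,\infty]$ for some finite $\rho_0>0$, consistent prediction is possible if and only if $m=o(n^{3/2})$. Under an arbitrary ordering, independent of the sample, one of our estimators remains an approximate lower bound.

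## 1 Introduction

Species sampling problems (SSPs) ask what a sample reveals about the part of a population that it has missed. The best known is the unseen-species problem (Good and Toulmin, 1956; Efron and Thisted, 1976). Let $X_1,\dots,X_{n+m}$ be independent draws from an unknown discrete distribution $p$. Only the first $n$ are observed, and one has to predict the number $K_m^{(n)}$ of species that occur in the last $m$ draws but not in the first $n$.

The limits of this problem are well understood when species carry no further information. Put $\lambda=m/n\ge1$. Orlitsky et al. (2016) proved that $K_m^{(n)}/m$ can be predicted consistently, uniformly in $p$, if and only if $m=o(n\log n)$. For fixed $\lambda>1$, Polyanskiy and Wu (2019) proved that the minimax mean squared error is $n^{-2/(\lambda+1)}$ up to logarithmic factors. Longer extrapolations have relied on assumptions about $p$, such as a nonparametric prior (Lijoi et al., 2007) or a power-law tail (Favaro and Naulet, 2023).

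In many applications, however, species can be ranked: alleles by age, articles by date, products by popularity. Balocchi, Camerlenghi and Favaro (2022) introduced SSPs with ordering and analyzed them under the ordered Pitman–Yor process (PYP) prior. Their motivation was Crow's (1972) question of whether the most frequent allele is the oldest. In their model, given the prior's parameters, the prediction of $K_m^{(n)}$ does not depend on the ordering. On two of their three real datasets, the best prediction came from a fit that ignored the ordering altogether. This leaves a basic question open. If older species do tend to be more frequent, how much does the ordering tell us about the unseen ones?

### 1.1 Our contributions

We answer this question for the gamma orderings, a family indexed by a strength $\rho\in(0,\infty]$, with no assumption on $p$. The case $\rho=1$ is the size-biased order, which is the age order of neutral alleles (Watterson and Guess, 1977; Donnelly and Tavaré, 1986). The case $\rho=\infty$ is the order of abundance. As $\rho\to0$, the ordering approaches a uniformly random one. For $m\ge n$, the range of consistent prediction is as follows.

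| Information on the ordering | Consistent prediction if and only if |
|---|---|
| none (Orlitsky et al., 2016) | $m=o(n\log n)$ |
| gamma ordering, unknown $\rho\in[\rho_0,\infty]$ (Theorem 2) | $m=o(n^{3/2})$ |
| gamma ordering, known $\rho\in(0,\infty]$ (Theorem 1) | $m=o(n^2)$ |

For known $\rho>1/2$ we determine the minimax risk up to constants, and attain it with an estimator that has no tuning parameter. For $\rho\in\{1,\infty\}$ we also predict the order of every observed species in the enlarged sample. Finally, the estimator designed for $\rho=\infty$ remains an approximate lower bound under any ordering independent of the sample.

The closest minimax results concern the number of species when all probabilities are at least $1/k$. Without side information, error $\varepsilon k$ requires order $k/\log k$ samples for fixed $\varepsilon$ (Valiant and Valiant, 2011; Wu and Yang, 2019). If the probability of each sampled species is revealed exactly, $O(\varepsilon^{-2})$ samples suffice (Canonne and Rubinfeld, 2014). If it is revealed up to a factor of two, the sample complexity is essentially $k^{1-\Theta(1/\log(1/\varepsilon))}$ (Eden et al., 2021). A gamma ordering reveals no numerical value, yet for known $\rho$ it gives error $o(k)$ from $n\gg\sqrt k$ samples. Its errors are random, whereas those of Eden et al. may be adversarial, so neither model contains the other.

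Our estimators build on the use of the ratio of doubletons to singletons, which goes back to Good (1953) and Chao (1984). Böhning et al. (2013) let this ratio depend on observed covariates through a parametric regression. Size-biased orders are also used in successive sampling (Bickel et al., 1992), where the sizes of the discovered units are observed. Here neither sizes nor covariate values are available, and the hidden time scale must be recovered from ranks. We recover it by solving a nonlinear equation, and control the error by a maximum principle.

### 1.2 Organization of the paper

Section 2 defines the gamma orderings and the risk. Section 3 presents the estimators and the main results, and Section 4 discusses their scope. All proofs are given in the Supplementary Material.

## 2 The gamma orderings

Let $p=(p_i)$ be a probability distribution on a finite or countable set of species, with $p_i>0$. Species $i$ has a time $S_i>0$. The times are distinct and independent of the sample, and a species with a smaller time is called older. If $X_1,\dots,X_n$ display $K_n$ species, the data are their frequencies listed from the oldest to the youngest,
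$$\mathbf M_n=(M_{1,n},\dots,M_{K_n,n}).$$
We observe neither the times nor the number of unseen species lying between two observed ones. An estimator is a function of $\mathbf M_n$.

For $0<\rho<\infty$, the *gamma ordering of strength $\rho$* is given by
$$S_i=\xi_i/p_i,\tag{1}$$
where the $\xi_i$ are independent gamma variables with shape $\rho$ and mean one. For $\rho=\infty$, species are ordered by decreasing probability, with ties broken uniformly at random.

For $\rho=1$, a species is the oldest of a given set with probability proportional to $p_i$. This is the order of first appearance in an independent, infinitely long sample from $p$. Combined with Poisson–Dirichlet probabilities, it gives the ordered Dirichlet process prior. For integer $\rho$, (1) is the order in which species reach their $\rho$-th appearance in such a sample.

We measure the risk of an estimator $\hat K$ by
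$$R_{n,m}(\hat K;\rho)=\sup_p\ \frac1{m^2}\,\mathbb E\big[(\hat K-K_m^{(n)})^2\big],\tag{2}$$
where the expectation is over both the sample and the ordering. Throughout, $m\ge n\ge2$, $\lambda=m/n$ and $\gamma=m/n^2$.

To see why the ordering helps, take $\rho=1$, treat the frequencies as Poisson, and put $u(s)=\sum_ip_ie^{-(n+s)p_i}$. Among species with time greater than $s$, the expected number of singletons is $nu(s)$, and the expected number of doubletons is $-n^2u'(s)/2$. The quantity to be predicted has mean $\int_0^mu(s)\,ds$. Reading along $\mathbf M_n$ reveals the pairs $(u,u')$, although it does not reveal $s$. These pairs form an autonomous differential equation, whose solution restores the time scale.

## 3 Minimax prediction of the number of unseen species

### 3.1 An estimator based on singletons and doubletons

Let $A$ and $D$ be the numbers of entries of $\mathbf M_n$ equal to $1$ and to $2$. Number the doubletons from the oldest to the youngest. Let $a_d$ be the number of singletons older than the $d$-th doubleton, with $a_0=0$.

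For $\rho<\infty$, let $0\le t_1\le\dots\le t_D$ solve
$$a_d=2\sum_{l:\,t_l>0}t_l\min\{1,(t_d/t_l)^\rho\},\qquad d=1,\dots,D.\tag{3}$$
The solution exists, is unique, and is found by concave maximization (Section S1.1). One may regard $nt_d$ as an estimate of the time of the $d$-th doubleton. Define
$$\hat K_\rho=\lambda(A-a_D)+\frac{2\rho}{\rho+1}\sum_{d:\,t_d>0}t_d^2\Big[1-\Big(1-\frac{\lambda}{\rho t_d}\Big)_+^{\rho+1}\Big].\tag{4}$$
For the size-biased order this has the closed form
$$\hat K_1=\lambda(A-a_D)+\sum_{d=1}^D\big[t_d^2-(t_d-\lambda)_+^2\big],\qquad t_d=\sum_{l=1}^d\frac{a_l-a_{l-1}}{2(D-l+1)}.$$

For $\rho=\infty$, let $t_d$ be the left slope at $d$ of the greatest convex minorant of the points $(d,a_d/2)$, $0\le d\le D$. Define
$$\hat K_\infty=\lambda(A-a_D)+2\sum_{d:\,t_d>0}t_d^2\big(1-e^{-\lambda/t_d}\big).\tag{5}$$
In every case $2\sum_dt_d=a_D$, so that $0\le\hat K_\rho\le\lambda A\le m$.

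As an illustration, $(2,2,1,1,1,1,1,1,1,1)$ and $(1,1,1,1,2,1,1,1,1,2)$ have the same unordered frequencies. The first gives $\hat K_1=8\lambda$. The second gives $\hat K_1=10$ for all $\lambda\ge3$.

### 3.2 Orderings of known strength

**Theorem 1.** *Let $\rho\in(0,\infty]$ and $m\ge n\ge2$. Then:*

*i) every estimator satisfies $R_{n,m}(\hat K;\rho)\ge c\min\{1,m/n^2\}$, where $c>0$ is a universal constant;*

*ii) if $\rho>1/2$, then $R_{n,m}(\hat K_\rho;\rho)\le C_\rho\min\{1,m/n^2\}$;*

*iii) if $\rho\le1/2$ and $0<\beta<\rho$, then $R_{n,m}(\hat K_\rho;\rho)\le C_{\rho,\beta}\min\{1,(m/n^2)^\beta\}$.*

*In particular, for each $\rho$ the minimax risk tends to zero as $n\to\infty$ if and only if $m=o(n^2)$.*

See Sections S1.3–S1.5 for the proof. For fixed $\lambda>1$ and $\rho>1/2$, the risk is of order $1/n$, in place of the unordered rate $n^{-2/(\lambda+1)}$. The lower bound uses only uniform distributions. It therefore holds for every ordering mechanism that treats equally likely species symmetrically, so no such mechanism improves on the size-biased order by more than a constant factor in the minimax risk.

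Balocchi et al. (2022, Section 5) proposed studying the number of unseen species that precede a given order. We consider the version in which the reference point is an observed species. Let $K^{(n)}_{m,r}$ be the number of new species younger than the observed species of order $r$, with $K^{(n)}_{m,0}=K_m^{(n)}$. In the enlarged sample, that species has order $r+K_m^{(n)}-K^{(n)}_{m,r}$. Let $\hat K_{\rho,r}$ be the estimator computed from $(M_{r+1,n},\dots,M_{K_n,n})$, with the same $\lambda$.

**Corollary 1.** *For $\rho\in\{1,\infty\}$ there is a universal constant $C$ such that*
$$\sup_p\ \frac1{m^2}\,\mathbb E\Big[\max_{0\le r\le K_n}\big(\hat K_{\rho,r}-K^{(n)}_{m,r}\big)^2\Big]\le C\,\frac m{n^2}.$$

### 3.3 Orderings of unknown strength, and arbitrary orderings

When $\rho$ is unknown, singletons and doubletons no longer determine the answer, but tripletons supply what is missing. Among species of probability about $1/m$, the expected number of tripletons is of order at most $n^3/m^2$. This produces a second threshold.

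**Theorem 2.** *Let $0<\rho_0<\infty$ and $m=m_n\ge n$. As $n\to\infty$,*
$$\inf_{\hat K}\ \sup_{\rho\in[\rho_0,\infty]}R_{n,m}(\hat K;\rho)\to0\qquad\text{if and only if}\qquad m=o(n^{3/2}).$$

See Section S1.6 for the proof. Both theorems transfer to the total number of species.

**Corollary 2.** *Let $k=k_n\ge n$, and suppose that $p_i\ge1/k$ for all $i$. The number of species can be estimated from $\mathbf M_n$ with mean absolute error $o(k)$, uniformly in such $p$, in each of the following cases:*

*i) the ordering is a gamma ordering of known strength, and $n/\sqrt k\to\infty$;*

*ii) the ordering is a gamma ordering of unknown strength in $[\rho_0,\infty]$, and $n/k^{2/3}\to\infty$.*

Our last result makes no assumption on how the ordering is related to $p$.

**Theorem 3.** *Let the times be distinct and independent of the sample, with any joint distribution. For every $p$ and $m\ge n\ge2$,*
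$$\frac1{m^2}\,\mathbb E\big[(\hat K_\infty-K_m^{(n)})_+^2\big]\le C\,\frac m{n^2},$$
*where $C$ is a universal constant. Moreover, whenever $A,D\ge1$,*
$$\hat K_\infty\ge\frac{A^2}{2D}\big(1-e^{-2\lambda D/A}\big).\tag{6}$$

See Section S1.5 for the proof. The right-hand side of (6) is the usual extrapolation of Chao's estimator (cf. Shen et al., 2003). Thus $\hat K_\infty$ improves on that lower bound, stays valid whatever the ordering, and is minimax rate-optimal when the ordering is by abundance.

## 4 Discussion

Under a gamma ordering, the relative order of the observed species extends the range of distribution-free prediction from $n\log n$ to $n^2$ samples, or to $n^{3/2}$ if the strength must be learned. An assumption about how age depends on frequency can therefore replace assumptions about the frequencies themselves.

Several restrictions should be kept in mind. The two-sided guarantees require a gamma ordering, and they do not cover the ordered PYP with positive discount. For $\rho\le1/2$ we have determined the range of consistent prediction, but not the exact rate. The estimator in Theorem 2 is a minimum-distance estimator, for which we give neither a rate nor an efficient algorithm. The lower bound in that theorem uses the endpoint $\rho=\infty$, and we do not know whether the threshold $n^{3/2}$ persists when $\rho$ lies in a bounded interval.

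## References

Balocchi, C., Camerlenghi, F. and Favaro, S. (2022). A Bayesian nonparametric approach to species sampling problems with ordering. arXiv:2203.07342.

Bickel, P. J., Nair, V. N. and Wang, P. C. C. (1992). Nonparametric inference under biased sampling from a finite population. *Ann. Statist.* 20.

Böhning, D., Vidal-Diez, A., Lerdsuwansri, R., Viwatwongkasem, C. and Arnold, M. (2013). A generalization of Chao's estimator for covariate information. *Biometrics* 69.

Canonne, C. and Rubinfeld, R. (2014). Testing probability distributions underlying aggregated data. arXiv:1402.3835.

Chao, A. (1984). Nonparametric estimation of the number of classes in a population. *Scand. J. Statist.* 11.

Crow, J. F. (1972). The dilemma of nearly neutral mutations. *J. Heredity* 63.

Donnelly, P. and Tavaré, S. (1986). The ages of alleles and a coalescent. *Adv. Appl. Probab.* 18.

Eden, T., Indyk, P., Narayanan, S., Rubinfeld, R., Silwal, S. and Wagner, T. (2021). Learning-based support estimation in sublinear time. arXiv:2106.08396.

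Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika* 63.

Favaro, S. and Naulet, Z. (2023). Near-optimal estimation of the unseen under regularly varying tail populations. *Bernoulli* 29.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Lijoi, A., Mena, R. H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika* 94.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* 10.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113.

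Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Shen, T.-J., Chao, A. and Lin, C.-F. (2003). Predicting the number of new species in further taxonomic sampling. *Ecology* 84.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Watterson, G. A. and Guess, H. A. (1977). Is the most frequent allele the oldest? *Theor. Popul. Biol.* 11.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* 28.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

---

# Supplementary Material

## S1 Proofs and details

Constants $C$ may change from line to line. They never depend on $n$, $m$ or $p$.

### S1.1 Solution of Equation (3)

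Let $d_1<\dots<d_J$ be the indices at which $a_d>a_{d-1}$, and put $d_{J+1}=D+1$. If there are none, all $t_d$ are zero. Otherwise, set $g_j=a_{d_j}-a_{d_j-1}$ and $w_j=d_{j+1}-d_j$, and maximize
$$\sum_{j=1}^J\Big[\frac{g_j}{\rho}\log(u_j^\rho-u_{j-1}^\rho)-2w_ju_j\Big]\qquad\text{over }0=u_0<u_1<\dots<u_J.$$
This function is strictly concave in $(\log u_j)_{j\ge1}$, and it tends to $-\infty$ at the boundary and at infinity. It therefore has a unique stationary point.

With $c_j=g_j/(u_j^\rho-u_{j-1}^\rho)$ and $c_{J+1}=0$, stationarity reads $c_j-c_{j+1}=2w_ju_j^{1-\rho}$. Summing twice gives
$$a_{d_i}=\sum_{j\le i}c_j(u_j^\rho-u_{j-1}^\rho)=2\sum_lw_lu_l^{1-\rho}\min\{u_i,u_l\}^\rho.$$
So (3) is solved by $t_d=u_j$ for $d_j\le d<d_{j+1}$, and $t_d=0$ for $d<d_1$. Conversely, a solution of (3) increases exactly where $a_d$ does. Reversing the computation shows that it is the stationary point. ∎

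### S1.2 Auxiliary results

For $\rho=\infty$, and for an arbitrary ordering, we condition on the ordering and treat the times as deterministic. For $\rho=\infty$ we take $S_i$ to be the rank of species $i$. In all cases the variables $Z_i=S_i/m$ are then independent and almost surely distinct.

**Lemma S1.** *Let $N_i$ be the frequency of species $i$ in a sample of size $N$. Let $E$ be $\{1\}$, $\{2\}$, $\{3\}$ or the set of all positive integers. Put*
$$Y(z)=\#\{i:N_i\in E,\ Z_i>z\},\qquad \bar Y(z)=\sum_i\Pr[\mathrm{Poi}(Np_i)\in E]\Pr[Z_i>z].$$
*Then, for all $s\ge0$, $\ \mathbb EY(s)\le C\bar Y(s)$ and $\ \mathbb E\sup_{z\ge s}|Y(z)-\bar Y(z)|^2\le C\bar Y(s)$.*

*Proof.* The first claim follows from the elementary bound
$$\Pr[\mathrm{Bin}(N,p_i)\in E]\le e^3\Pr[\mathrm{Poi}(Np_i)\in E].$$

For the second, suppose first that the $N_i$ are independent Poisson variables. By symmetrization with independent random signs $\varepsilon_i$, the expectation is at most
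$$4\,\mathbb E\sup_{z\ge s}\Big|\sum_i\varepsilon_i\mathbf 1\{N_i\in E,Z_i>z\}\Big|^2.$$
Given the $N_i$ and $Z_i$, the inner sum traces a simple random walk of $Y(s)$ steps as $z$ decreases. Doob's inequality gives the bound $16\bar Y(s)$. The same holds for any subset of the species.

Now let $B$ be a set of species with $p(B)\le2/3$. The multinomial law of $(N_i)_{i\in B}$ has, with respect to the Poisson law, the density
$$\frac{\Pr[\mathrm{Poi}(N(1-p(B)))=N-\sum_{i\in B}N_i]}{\Pr[\mathrm{Poi}(N)=N]}\le C,$$
by Stirling's formula. So the claim holds for the species in $B$. If all $p_i\le2/3$, the species can be split into two such sets. Otherwise they split into one such set and a single species, whose contribution is controlled by the elementary bound above. ∎

Put $x_i=mp_i$ and $g(x)=(1-e^{-x})/x$, with $g(0)=1$. Define
$$\mu_z=\sum_ip_ie^{-np_i}\Pr[Z_i>z]\,\delta_{x_i},\qquad\mu=\mu_0,\qquad\Theta(\mu)=\int g\,d\mu.$$
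The measure $\mu$ has mass at most one. With $N_i$ now the frequencies in the first $n$ draws, put, for $j=1,2,3$,
$$\tilde F_j(z)=\frac{j!\,\lambda^{j-1}}n\,\#\{i:N_i=j,\ Z_i>z\},\qquad F_j(z)=\int x^{j-1}\mu_z(dx).$$
Lemma S1 gives
$$\mathbb E\tilde F_j(s)\le CF_j(s),\qquad\mathbb E\sup_{z\ge s}|\tilde F_j(z)-F_j(z)|^2\le C\,\frac{\lambda^{j-1}}n\,F_j(s).\tag{S1}$$

Let $K(z)$ be the number of new species with $Z_i>z$, so that $K(0)=K_m^{(n)}$. Apply Lemma S1 with $E$ the set of positive integers, once with $N=n+m$ and once with $N=n$. Since $\bar Y\le N$, subtracting gives
$$\mathbb E\sup_{z\ge0}|K(z)/m-\Theta(\mu_z)|^2\le C/m\le C\gamma.\tag{S2}$$
It therefore suffices to estimate $\Theta(\mu)$.

For $s,v\ge0$, define
$$\tilde W(s,v)=\sup_{z\ge0}\,[\tilde F_1-s\tilde F_2-v\tilde F_3](z),\qquad W(s,v)=\sup_{z\ge0}\,[F_1-sF_2-vF_3](z).$$
Both take values in $[0,1]$. Since $\tilde W$ is a maximum over the final segments of $\mathbf M_n$, it is a function of the data.

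**Lemma S2.** *Let $\eta_j=\sup_{z\ge0}|\tilde F_j(z)-F_j(z)|/(1+F_j(z))$. Then $\mathbb E\eta_j^2\le C\lambda^{j-1}/n$, and*
$$|\tilde W(s,v)-W(s,v)|\le(4+s+v)\,\eta,$$
*where $\eta=\eta_1+\eta_2$ if $v=0$, and $\eta=\eta_1+\eta_2+\eta_3$ otherwise.*

*Proof.* The function $F_j$ is right-continuous and decreases to zero. So for $l\ge0$ the set $\{F_j\le2^l\}$ is a half-line $[z_l,\infty)$. By (S1),
$$\mathbb E\eta_j^2\le\sum_{l\ge0}4^{1-l}\,\mathbb E\sup_{z\ge z_l}|\tilde F_j-F_j|^2\le C\lambda^{j-1}/n.$$

The second claim is trivial if $\eta>1/2$. Otherwise, put $f(c)=W(cs,cv)$. The definition of $\eta$ gives
$$f(1+\eta)-(2+s+v)\eta\le\tilde W(s,v)\le f(1-\eta)+(2+s+v)\eta.$$
On $[0,\infty)$ the function $f$ is convex and nonincreasing, with values in $[0,1]$. Hence it is $2$-Lipschitz on $[1/2,\infty)$, and the claim follows. ∎

### S1.3 Proof of Theorem 1 i)

If $p$ is uniform on $k$ species, the ordering is uniformly random for every $\rho$. Give the estimator the partition of $\{1,\dots,n\}$ induced by the sample, together with the random order of its blocks. Conditionally on this information, $K_m^{(n)}$ has mean $\psi_k(K_n)$, where
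$$\psi_k(j)=(1-j/k)\sum_{i=0}^{m-1}(1-1/k)^i.$$
So the mean squared error is at least $\mathbb E_k(\hat K-\psi_k(K_n))^2$.

Take $k=2m$ and $k'=k+h$, with $h=\lfloor\min\{m,m^{3/2}/n\}\rfloor\ge1$. For $j\le n$ we have $1-j/k'\ge1-j/k\ge1/2$. Also $(1-1/k)^m\ge1/2$ and $kk'\le6m^2$. Therefore
$$\psi_{k'}(j)-\psi_k(j)\ge\frac12\sum_{i=0}^{m-1}\frac i2\,\frac h{kk'}\ge\frac h{96}.$$

When $j$ species have been seen, the next draw is a repeat with probability $j/k$, and it then joins a uniformly chosen block. Under $k$ and $k'$, the Kullback–Leibler divergence of this step is at most its $\chi^2$-divergence, which is at most $2jh^2/k^3$. The total divergence is thus at most $n^2h^2/k^3\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

The two mean squared errors consequently sum to at least $\frac34\cdot\frac12(h/96)^2$. Since $h^2/m^2\ge\frac14\min\{1,\gamma\}$, the claim follows. ∎

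### S1.4 Proof of Theorem 1 ii) and iii) for $\rho<\infty$

Here constants may depend on $\rho$ and on the exponents $\beta$ chosen below. Put $\tau=1/\rho$ and $\bar G(y)=\Pr[\xi_i>y]$, so that
$$F_j(s)=\int x^{j-1}\bar G(sx)\,\mu(dx).\tag{S3}$$
Let $\mathcal B$ be a nonempty finite subset of $(0,\min\{1,\rho\})$. Put $\omega(s)=\sum_{\beta\in\mathcal B}s^\beta$ and
$$\epsilon_n=\sup_{z\ge0}|\tilde F_1(z)-F_1(z)|+\sup_{s>0}\frac s{\omega(s)}\sup_{z\ge s}|\tilde F_2(z)-F_2(z)|.$$
The main step is a deterministic inequality.

**Lemma S3.** *Let $\mu$ be any measure on $(0,\infty)$ of mass at most one, and define $F_1,F_2$ by (S3). Let $\tilde F_1,\tilde F_2$ and $\hat K_\rho$ be computed from any finite collection of singletons and doubletons with distinct positive times. Then*
$$|\hat K_\rho/m-\Theta(\mu)|\le C\epsilon_n.$$

*Proof.* **Step 1: an operator linking singletons to doubletons.** For a function $u$ with left and right derivatives $u'_-$ and $u'_+$, put
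$$\mathcal L_\pm u(s)=-\tau u'_\pm(s)+(1-\tau)\int_s^\infty\frac{u(s)-u(z)}{z^2}\,dz,\qquad s>0.$$
We drop the sign when $u$ is differentiable. If $u'=-f$, the integral equals $\int_s^\infty f(z)z^{-1}dz$.

The gamma density $f=-\bar G'$ satisfies $f(y)=-\tau f'(y)+(1-\tau)f(y)/y$. Integrating over $(s,\infty)$ gives $\mathcal L\bar G=\bar G$. By scaling, $\mathcal L$ maps $\bar G(x\,\cdot)$ to $x\bar G(x\,\cdot)$. Since $yf(y)$ is bounded, we may integrate this against $\mu$ and obtain
$$\mathcal LF_1=F_2.$$

Let $h_z(s)=z(1-(s/z)^\rho)_+$ for $z>0$, and $h_0=0$. Direct computation shows that $\mathcal L$ annihilates constants, and that
$$\mathcal L_+h_z(s)=\mathbf 1\{s<z\},\qquad\mathcal L_-h_z(s)=\mathbf 1\{s\le z\},\qquad\mathcal Ls^\beta=-\frac{\beta(1-\tau\beta)}{1-\beta}\,s^{\beta-1}.$$
In particular, the function
$$b(s)=1+\sum_{\beta\in\mathcal B}\frac{1-\beta}{\beta(1-\tau\beta)}\,s^\beta$$
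satisfies $b\ge1$ and $\mathcal Lb(s)=-\omega(s)/s$.

**Step 2: the fitted curve.** Put $z_0=0$, $z_d=t_d/\lambda$, and
$$\hat F(s)=\frac1n\Big[A-a_D+2\lambda\sum_{d=1}^Dh_{z_d}(s)\Big].$$
This function is continuous and nonincreasing. Equation (3) says that $n\hat F(z_d)=A-a_d$ for $0\le d\le D$. In particular, $\hat F(0)=\tilde F_1(0)$.

Fix $s>0$ and put $a_{D+1}=A$. Let $\hat d$ be the number of $l\ge1$ with $z_l\le s$ when using $\mathcal L_+$, or with $z_l<s$ when using $\mathcal L_-$. Let $d$ be the number of doubletons with $Z_i\le s$. Then
$$\mathcal L_\pm\hat F(s)=2\gamma(D-\hat d),\qquad a_{\hat d}\le A-n\hat F(s)\le a_{\hat d+1},$$
$$\tilde F_2(s)=2\gamma(D-d),\qquad a_d\le A-n\tilde F_1(s)\le a_{d+1}.$$
If $\hat F(s)>\tilde F_1(s)$, then $a_{\hat d}<a_{d+1}$, and so $\hat d\le d$. The reverse inequality likewise gives $d\le\hat d$. Hence, for $\sigma\in\{-1,1\}$,
$$\sigma\big(\hat F(s)-\tilde F_1(s)\big)>0\quad\Longrightarrow\quad\sigma\big(\mathcal L_\pm\hat F(s)-\tilde F_2(s)\big)\ge0.\tag{S4}$$

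**Step 3: a maximum principle.** We may assume $\epsilon_n<\infty$. Take $\epsilon>\epsilon_n$, and put $\Delta=\hat F-F_1$ and $u=\sigma\Delta-\epsilon b$. The function $u$ is continuous, $u(0)<0$, and $u(s)\to-\infty$ as $s\to\infty$.

If $u(s)\ge0$, then $\sigma\Delta(s)\ge\epsilon$, so the hypothesis of (S4) holds. It follows that
$$u(s)\ge0\quad\Longrightarrow\quad\mathcal L_\pm u(s)\ge\sigma\big(\tilde F_2(s)-F_2(s)\big)+\epsilon\,\omega(s)/s>0.\tag{S5}$$

Suppose $\rho\le1$, so that $1-\tau\le0$. At a positive global maximum $s$ of $u$, we have $u'_-(s)\ge0$, and the integral in $\mathcal L_-u(s)$ is nonnegative. Thus $\mathcal L_-u(s)\le0$, contradicting (S5). So $u\le0$ for both values of $\sigma$, that is,
$$|\Delta|\le\epsilon b.\tag{S6}$$

Suppose $\rho>1$, and put $U(s)=\int_s^\infty u(z)z^{-2}dz$. This tends to $-\infty$ at zero and to $0$ at infinity. At a positive global maximum $s$ of $U$, we have $u(s)=0$ and $u'_+(s)\ge0$. Thus
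$$\mathcal L_+u(s)=-\tau u'_+(s)-(1-\tau)U(s)<0,$$
again contradicting (S5). So $U\le0$ for both values of $\sigma$, and
$$\Big|\int_s^\infty\Delta(z)z^{-2}dz\Big|\le C\epsilon\,b(s)/s.\tag{S7}$$

**Step 4: the functional.** Let $\varphi(s)=s[1-(1-\tau/s)_+^\rho]$. This function is absolutely continuous, with $\varphi(0+)=0$ and $\varphi(\infty)=1$. It equals $s$ on $(0,\tau]$, and it is a convergent power series in $1/s$ on $(\tau,\infty)$.

A gamma integral gives $\mathbb E\varphi(\xi_i/x)=g(x)$. Integration by parts gives
$$\int_0^\infty\varphi'h_z\,ds=\frac\rho{\rho+1}\,z^2\big[1-(1-\tau/z)_+^{\rho+1}\big].$$
Therefore $\Theta(\mu)=\int\varphi'F_1\,ds$ and $\hat K_\rho/m=\int\varphi'\hat F\,ds$, so the error is $\int\varphi'\Delta\,ds$.

Since $\varphi'=O(s^{-2})$ at infinity, we have $\int|\varphi'|\,b\,ds<\infty$. For $\rho\le1$, (S6) now bounds the error by $C\epsilon$.

For $\rho>1$, the function $s^2\varphi'(s)$ is bounded and absolutely continuous. It equals $s^2$ near zero, and its derivative is $O(s^{-2})$ at infinity. Integrating by parts,
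$$\int_0^\infty\varphi'\Delta\,ds=\int_0^\infty(s^2\varphi')'\Big(\int_s^\infty\Delta(z)z^{-2}dz\Big)ds,$$
and (S7) bounds this by $C\epsilon$. Letting $\epsilon\downarrow\epsilon_n$ proves the lemma. ∎

It remains to bound $\epsilon_n$. The risk is at most one, so assume $\gamma\le1$. For $l\in\mathbb Z$, put $V_l=2^l\sup_{z\ge2^l}|\tilde F_2(z)-F_2(z)|$. Then
$$\epsilon_n\le\sup_z|\tilde F_1-F_1|+2\sup_lV_l/\omega(2^l).$$
By (S1), the first term has second moment at most $C/n\le C\gamma$. Markov's inequality gives $x\bar G(sx)\le1/s$, so $F_2(s)\le1/s$. Hence (S1) yields
$$\mathbb EV_l^2\le C\gamma2^l,\qquad\mathbb EV_l\le C.$$

If $\rho>1/2$, take $\mathcal B=\{1/4,\beta\}$ with $1/2<\beta<\min\{1,\rho\}$. Then
$$\mathbb E\epsilon_n^2\le C\gamma+C\gamma\sum_{l\in\mathbb Z}2^l/\omega(2^l)^2\le C\gamma.$$
Lemma S3 and (S2) give ii).

If $\rho\le1/2$, take $\mathcal B=\{\beta\}$ with $\beta<\rho$. Then
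$$\mathbb E\epsilon_n\le C\sqrt\gamma+C\sum_{l\in\mathbb Z}2^{-l\beta}\min\{1,\sqrt{\gamma2^l}\}\le C\gamma^\beta.$$
Since $|\hat K_\rho/m-\Theta(\mu)|\le1$, its square is also at most $C\epsilon_n$. With (S2), this gives iii). ∎

### S1.5 Proof of Theorem 3, and of Theorem 1 ii) for $\rho=\infty$

Put $w(s)=s^{-3}g''(1/s)$. From $g(x)=\int_0^1e^{-vx}dv$ we get $0\le w(s)\le\min\{2,s^{-3}\}$. Substituting $y=1/s$ in $g(x)=\int_x^\infty(y-x)g''(y)\,dy$ gives
$$g(x)=\int_0^\infty(1-sx)_+\,w(s)\,ds.\tag{S8}$$

Among final segments of $\mathbf M_n$ containing $D-d$ doubletons, the longest contains $A-a_d$ singletons. Hence
$$n\tilde W(s,0)=\max_{0\le d\le D}\big[A-a_d-2\lambda s(D-d)\big]=A-a_D+2\sum_{d=1}^D(t_d-\lambda s)_+.$$
The second equality holds because replacing $a_d/2$ by its greatest convex minorant does not change the maximum. By (S8),
$$\hat K_\infty=m\int_0^\infty\tilde W(s,0)\,w(s)\,ds.$$
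Taking $d=0$ in the maximum gives $n\tilde W(s,0)\ge(A-2\lambda sD)_+$, which proves (6).

By Lemma S2, $\hat K_\infty/m$ differs from $\int W(s,0)w(s)\,ds$ by at most $C(\eta_1+\eta_2)$. This bound has second moment at most $C\gamma$. Moreover,
$$W(s,0)=\sup_{z\ge0}\sum_{i:\,Z_i>z}(1-sx_i)\,p_ie^{-np_i}\le\int(1-sx)_+\,\mu(dx).$$
Equality holds when the species are ordered by decreasing probability, since $\{i:sx_i<1\}$ is then a final segment.

By (S8), it follows that $\int W(s,0)w(s)\,ds\le\Theta(\mu)$ for every ordering, with equality for $\rho=\infty$. Both claims now follow from (S2). ∎

### S1.6 Proof of Theorem 2

**Upper bound.** We use a minimum-distance estimator (Wolfowitz, 1957). Let $\mathcal M$ be the set of measures on $[0,\infty)$ of mass at most one, with the vague topology. The space $\mathcal C=[\rho_0,\infty]\times\mathcal M$ is compact and metrizable. The functional $\Theta$ is continuous on $\mathcal M$, because $g$ is continuous and vanishes at infinity.

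For $s,v>0$, put $q(x)=1-sx-vx^2$. Write $\bar G_\rho$ for $\bar G$, and define
$$W_{\rho,\mu}(s,v)=\sup_{z>0}\int q(x)\bar G_\rho(zx)\,\mu(dx)\quad(\rho<\infty),\qquad W_{\infty,\mu}(s,v)=\int q_+\,d\mu.$$
At the true $(\rho,\mu)$, this is the function $W$ of Lemma S2.

*Step 1: $W_{\rho,\mu}(s,v)$ is continuous on $\mathcal C$.* Let $(\rho_k,\mu^k)\to(\rho,\mu)$, and let $x_0$ be the positive root of $q$. The third moments of the gamma laws with shape at least $\rho_0$ and mean one are bounded. Hence $q(x)\bar G_{\rho_k}(zx)=O(1/x)$ as $x\to\infty$, uniformly in $k$ and in $z$ bounded away from zero.

Suppose $\rho=\infty$. We have $W_{\rho_k,\mu^k}\le\int q_+\,d\mu^k\to W_{\infty,\mu}$. For the reverse inequality take $z=1/x_0$, and note that $q(x)\bar G_{\rho_k}(x/x_0)\to q_+(x)$ uniformly along the finite $\rho_k$.

Suppose $\rho<\infty$. If $z_k\to z\in(0,\infty)$, the integrands converge uniformly, so the integrals converge. This proves lower semicontinuity. For upper semicontinuity, take near-maximizers $z_k$ and pass to a subsequence. Two cases remain.

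- If $z_k\to\infty$, the integrals are at most $\mu^k([0,\varepsilon])+\bar G_{\rho_k}(z_k\varepsilon)$ for every $\varepsilon>0$. Their upper limit is thus at most $\mu(\{0\})$.
- If $z_k\to0$, multiply the integrand by a continuous, compactly supported cutoff with values in $[0,1]$ that equals one on $[0,x_0]$. This can only increase the integrals. Passing to the limit and then removing the cutoff bounds their upper limit by $\int q\,d\mu\in[-\infty,1]$.

These two bounds are the limits of $\int q(x)\bar G_\rho(zx)\,\mu(dx)$ as $z\to\infty$ and as $z\to0$. Both are therefore at most $W_{\rho,\mu}(s,v)$.

*Step 2: $W_{\rho,\mu}$ determines $\mu$.* Call $(\rho,\mu)$ regular if $\rho<\infty$ and the restriction of $\mu$ to $(0,\infty)$ is neither zero nor concentrated at one point. In that case put, for $y>0$,
$$L(y)=\int x^\rho e^{-yx}\mu(dx),\qquad\pi(y)=\frac{y^{\rho-1}L(y)}{\Gamma(\rho)},\qquad e_1=-\frac{L'}L,\qquad e_2=\frac{L''}L.$$
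Then
$$\int q(x)\bar G_\rho(zx)\,\mu(dx)=\mu(\{0\})+\int_{\rho z}^\infty(1-se_1-ve_2)\,\pi\,dy.$$
The functions $e_1,e_2$ are the first two moments of the exponential family proportional to $x^\rho e^{-yx}\mu(dx)$. Both decrease in $y$, and $e_1'=-(e_2-e_1^2)<0$. So the supremum over $z$ is obtained by integrating the positive part of $1-se_1-ve_2$.

The function $e_1$ maps $(0,\infty)$ smoothly and bijectively onto an open interval $I$. Define the continuous positive function $V$ on $I$ by $V(e_1)=e_2-e_1^2$, and put $V(0)=0$. Let $\nu$ be $\mu(\{0\})\delta_0$ plus the image of $\pi(y)\,dy$ under $e_1$. We obtain
$$W_{\rho,\mu}(s,v)=\int\big(1-sr-v(r^2+V(r))\big)_+\,\nu(dr).\tag{S9}$$
If $(\rho,\mu)$ is not regular, (S9) holds with $\nu=\mu$ and $V=0$. In both cases $W_{\rho,\mu}$ is continuous in $(s,v)$, up to $v=0$.

The function $W_{\rho,\mu}(\cdot,0)$ determines $\nu$. By monotone convergence,
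$$-\partial_vW_{\rho,\mu}(s,0+)=\int_{r<1/s}(r^2+V(r))\,\nu(dr).$$
This is finite whenever $1/s$ is below the right endpoint of the support of $\nu$. So $V$ is determined $\nu$-almost everywhere below that endpoint. In particular, $W_{\rho,\mu}$ tells us whether the pair is regular. If it is not, then $\mu=\nu$.

If it is, then $\nu$ has a positive density on $I$, so both $I$ and $V$ are determined. We now use the fact that a variance function determines its exponential family (Morris, 1982). Explicitly, the inverse of $e_1$ is
$$r\longmapsto\int_r^{\sup I}\frac{du}{V(u)}.$$
Hence $e_1$ is determined. This gives $L$ up to a constant factor, and together with $\nu$ it gives $\pi$. The ratio $\pi/L$, which is proportional to $y^{\rho-1}$, then gives $\rho$, and so $L$ itself. Uniqueness of Laplace transforms determines $\mu$ on $(0,\infty)$. Finally, $\mu(\{0\})=\nu(\{0\})$.

*Step 3: the estimator.* Let $\|\cdot\|$ be the $L^1$ norm on $(0,\infty)^2$ with weight $e^{-s-v}$. By Step 1 and bounded convergence, $(\rho,\mu)\mapsto W_{\rho,\mu}$ is continuous in this norm. By Step 2 and compactness, for every $\varepsilon>0$ there is $\zeta>0$ such that, on $\mathcal C$,
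$$\|W_{\rho,\mu}-W_{\rho',\mu'}\|\le\zeta\quad\Longrightarrow\quad|\Theta(\mu)-\Theta(\mu')|\le\varepsilon.$$

Let $(\hat\rho,\hat\mu)$ minimize $\|\tilde W-W_{\rho',\mu'}\|$ over $(\rho',\mu')\in\mathcal C$, and put $\hat K=m\Theta(\hat\mu)$. Then $\|W_{\hat\rho,\hat\mu}-W\|\le2\|\tilde W-W\|$. By Lemma S2, $\mathbb E\|\tilde W-W\|\le Cm/n^{3/2}$. Together with (S2), this gives
$$\sup_{\rho\in[\rho_0,\infty]}R_{n,m}(\hat K;\rho)\le2\varepsilon^2+\frac{Cm}{\zeta n^{3/2}}+\frac Cm.$$
Since $\varepsilon$ is arbitrary, the risk tends to zero when $m=o(n^{3/2})$.

**Lower bound.** Suppose that $m\ge c_0n^{3/2}$ along a subsequence, so that $\lambda\to\infty$. Let $x$ have law $\nu_0=(\delta_1+\delta_2)/2$. Let $Z=\xi/x$, where $\xi$ is an independent gamma variable with shape $\rho_0$ and mean one.

The function $\ell(z)=\mathbb E[x\mid Z=z]$ is strictly decreasing, with values in $(1,2)$. Let $\nu_1$ be the law of $\ell(Z)$, which has no atoms. Since $g$ is strictly convex, the conditional Jensen inequality gives
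$$\Theta(\nu_1)<\Theta(\nu_0).$$

We define two priors, indexed by $\iota\in\{0,1\}$. Let $(y_i)$ be the points, with multiplicity, of a Poisson process with intensity $my^{-1}e^{2y/\lambda}\nu_\iota(dy)$, and put $p_i=y_i/\sum_ly_l$. If the process is empty, which has vanishing probability, use a single species. The strength of the ordering is $\rho_0$ under prior $0$, and $\infty$ under prior $1$.

The law of large numbers gives $\sum_iy_i/m\to1$ and $\Theta(\mu)\to\Theta(\nu_\iota)$ in probability. By the bound $C/m$ in (S2),
$$K_m^{(n)}/m\to\Theta(\nu_\iota)\quad\text{in probability under prior }\iota.\tag{S10}$$

Now consider the first $N$ draws, where, given $(y_i)$, the size $N$ is Poisson with mean $2\sum_iy_i/\lambda$. The frequencies are then independent Poisson variables with means $2y_i/\lambda$. Give species $i$ the mark $\ell(\xi_i/y_i)$ under prior $0$, and the mark $y_i$ under prior $1$. Under both priors, the species are ordered by decreasing mark.

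By the marking theorem, the marks of the species with frequency $j=1,2,\dots$ form independent Poisson processes. Under *both* priors, the intensities for $j=1$ and $j=2$ are
$$\frac{2m}\lambda\,\nu_1(dr)\qquad\text{and}\qquad\frac{2m}{\lambda^2}\,r\,\nu_1(dr).$$
Under prior $0$, the second formula uses $\mathbb E[x\mid\ell(Z)]=\ell(Z)$. Under either prior, the expected number of species with frequency at least three is at most $Cm/\lambda^3=Cn^3/m^2\le C'$. So the two ordered samples of size $N$ can be coupled to agree with probability at least $e^{-C'}$.

With probability tending to one, $N\ge n$. On that event, $\mathbf M_n$ is obtained by keeping $n$ of the $N$ observations at random, in the same way under both priors. The two laws of $\mathbf M_n$ are therefore at total variation distance at most $1-e^{-C'}+o(1)$.

By (S10), under at least one of the priors, any estimator misses $K_m^{(n)}$ by $m(\Theta(\nu_0)-\Theta(\nu_1))/3$ or more with probability bounded away from zero. The minimax risk does not tend to zero. ∎

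### S1.7 Proofs of Corollaries 1 and 2

For Corollary 1, fix $z\ge0$. Let $\hat K(z)$ be the estimator computed from the observed species with $Z_i>z$.

If $\rho=1$, then $\mu_z(dx)=e^{-zx}\mu(dx)$. So $F_j(z+\cdot)$ is given by (S3) with $\mu_z$ in place of $\mu$. Apply Lemma S3 to $\mu_z$ and the shifted times $Z_i-z$. The shift does not increase $\epsilon_n$, and hence
$$\sup_{z\ge0}|\hat K(z)/m-\Theta(\mu_z)|\le C\epsilon_n.$$

If $\rho=\infty$, repeat Section S1.5 with the suprema in $W$ and $\tilde W$ restricted to $[z,\infty)$. This gives the same bound with $\eta_1+\eta_2$ in place of $\epsilon_n$.

In both cases the bound has second moment at most $C\gamma$. Combine it with (S2), and take for $z$ either zero or the value $Z_i$ of the observed species of order $r$. ∎

For Corollary 2, take $m=Jk$ for an integer $J\ge1$, and use the estimator $K_n+\hat K$, with $\hat K$ from Theorem 1 or Theorem 2. The expected number of species missed by all $n+m$ draws is at most $k(1-1/k)^m\le ke^{-J}$. So the mean absolute error, divided by $k$, is at most
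$$e^{-J}+J\,R_{n,Jk}(\hat K;\rho)^{1/2}.$$
For each fixed $J$ the second term tends to zero, by Theorem 1 in case i) and, uniformly in $\rho$, by Theorem 2 in case ii). Letting $J$ grow sufficiently slowly completes the proof. ∎
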